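\documentclass[12pt]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage[utf8]{inputenc}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\rk}{rk}

\newtheorem{thm}{Theorem}
\newtheorem*{cor*}{Corollary}
\newtheorem{lem}{Lemma}

\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title[From Gauss to Cauchy]{From Gauss to Cauchy: counting eigenvalues of the tensor product of many random unitary matrices of bounded size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We count the eigenvalues in an arc for the tensor product of $M$ independent Haar unitary matrices of bounded sizes, as $M\to\infty$. The arc is fixed or shrinks, and the expected count diverges. Two phase transitions occur. Short arcs obey the central limit theorem of a Poisson process. For longer arcs the limit law is stable, with an index that decreases continuously from $2$ to $1$. For still longer arcs the fluctuations stop growing and follow the Cauchy law. For $2\times 2$ factors the transitions take place at the lengths $(2/e)^M$ and $(e/\pi)^M$, and the fluctuations saturate at the order $(4/\pi)^M$. We also find the limit law of the number variance of a single matrix, and the discrepancy of its spectrum up to a factor $M$. The same results hold for free fermions with a Haar distributed one-particle evolution, on the full Fock space and with a uniformly placed arc.
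\end{abstract}

\maketitle

\section{Introduction}

A quantum system made of $M$ noninteracting parts evolves by a tensor product $U_1\otimes\cdots\otimes U_M$. To model generic parts, one takes the $U_i$ to be independent Haar unitary matrices. Following Berry and Tabor \cite{BT}, the eigenvalues of such a product are expected to resemble a Poisson process. On the scale of the mean spacing this was proved in \cite{TSKZZ} for two large factors of equal size and for many $2\times2$ factors. Tkocz \cite{Tk} treated two factors of unequal sizes, and singled out the regime of many factors of fixed sizes as a challenge.

In that regime exponentially many eigenvalues are built from only $O(M)$ random numbers. So it is natural to ask how far the Poisson picture extends, and what replaces it. For integrable systems with few degrees of freedom this is the subject of Berry's theory of spectral rigidity \cite{Be}. We answer the question for eigenvalue counts when the factors have bounded sizes. The Poisson behaviour ends at an explicit, exponentially small scale, at which nothing happens to the variance of the count. Beyond that scale the spectrum is much more rigid than a Poisson sample, and its fluctuations have heavy tails.

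Below we fix the notation and formulate the theorems. Section 2 contains the proofs, and Section 3 lists some questions that remain open.

\subsection{Background and notation}

Fix $n\geq2$. Let $2\leq n_1,\ldots,n_M\leq n$ and $N=n_1\cdots n_M$. We consider two random $N\times N$ unitary matrices $W$.
\begin{itemize}
\item In the \emph{tensor model}, $W=U_1\otimes\cdots\otimes U_M$, where the $U_i\in U(n_i)$ are independent and Haar distributed.
\item In the \emph{Fock model}, all $n_i$ equal $2$ and $W=e^{2\pi i\omega}\bigoplus_{k=0}^M\bigwedge^kU$, where $U\in U(M)$ is Haar distributed and $\omega$ is independent and uniform on $[0,1]$. The phase $\omega$ only randomises the position of the arc in which we count.
\end{itemize}
Let $\T=\R/\Z$ and $e(x)=e^{2\pi ix}$. Eigenphases are measured in $\T$. For $x\in\T$ and $0\leq\ell\leq1$ put
\[ D(x,\ell)=\sharp\{\text{eigenphases of $W$ in }[x,x+\ell)\}-N\ell. \]
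The law of $D(x,\ell)$ does not depend on $x$. The \emph{number variance} and the \emph{discrepancy} of $W$ are the random variables
\[ V(\ell)=\int_\T D(x,\ell)^2\,\dd x,\qquad \Delta=\sup_{x,\ell}|D(x,\ell)|. \]

The answer is expressed through the moments of a planar random walk with $m$ unit steps,
\[ w_m(p)=\int_{\T^m}|e(x_1)+\cdots+e(x_m)|^p\,\dd x. \]
Let $Y$ be the product of the endpoints of $M$ independent such walks in $\mathbb C$, with $n_1,\ldots,n_M$ steps. Put
\[ \Lambda(p)=\log\E|Y|^p=\sum_{i=1}^M\log w_{n_i}(p),\qquad h(p)=p\Lambda'(p)-\Lambda(p). \]
Then $\Lambda(2)=\log N$, the function $h$ is increasing, and $0<h(1)<h(2)<\log N$, with all three gaps of order $M$.

We write $\Phi$ for the standard Gaussian distribution function and $J_0$ for the Bessel function. We also put $g_s(\xi)=\int_0^se(-r\xi)\,\dd r$ and, for $1<p<2$,
\[ C_p=\int_0^\infty\frac{1-J_0(r)}{r^{1+p}}\,\dd r\cdot\int_0^\infty\left|\frac{2\sin\pi\xi}{\pi\xi}\right|^p\dd\xi. \]
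Limits are taken as $M\to\infty$, possibly along a subsequence. Constants $c,C>0$ do not depend on $M$. A sequence is \emph{negligible} if it is $O(M^{-k})$ for every $k$.

\subsection{Results}

The position of a length $\ell$ relative to the two critical lengths $e^{-h(1)}$ and $e^{-h(2)}$ is measured by
\[ y_j=\frac{\log(1/\ell)-h(j)}{j\sqrt{\Lambda''(j)}},\qquad j=1,2. \]

\begin{thm}\label{thm:main}
In either model, let $\ell=\ell_M\in(0,1)$ be constant or tend to $0$, and let $N\ell\to\infty$. Define $\alpha$ and $\sigma=\sigma_M$ in the following three cases.
\begin{enumerate}[(a)]
\item If $\liminf y_2>-\infty$, put $\alpha=2$ and $\sigma^2=\frac12\Phi(y_2)N\ell$.
\item If $y_2\to-\infty$ and $y_1\to+\infty$, let $p=p_M\in(1,2)$ solve $h(p)=\log(1/\ell)$. Assume that $p\to\alpha\in[1,2]$, and put
\[ \sigma=\ell\,e^{\Lambda'(p)}\bigg(\frac{C_p}{\sqrt{2\pi\Lambda''(p)}}\bigg)^{1/p}. \]
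\item If $\limsup y_1<+\infty$, put $\alpha=1$ and $\sigma=\frac{2\mu}{\pi}\Phi(-y_1)e^{\Lambda(1)}$. Here $\mu=\frac1q\cot\frac{\pi}{2q}$ if $\ell$ is a constant rational with reduced denominator $q$, and $\mu=\frac2\pi$ otherwise.
\end{enumerate}
In each case
\begin{align}
\E\exp\big(iuD(0,\ell)/\sigma\big)&\longrightarrow\exp(-|u|^\alpha),&&u\in\R,\label{eq:D}\\
\E\exp\big(-uV(\ell)/\sigma^2\big)&\longrightarrow\exp\big(-\Gamma(1+\tfrac\alpha2)(2u)^{\alpha/2}\big),&&u\geq0.\label{eq:V}
\end{align}
If $\alpha>1$, then for all $s_1,\ldots,s_k\geq0$ and $u_1,\ldots,u_k\in\R$ we also have
\begin{equation}\label{eq:process}
\E\exp\Big(\frac i\sigma\sum_ju_jD(0,s_j\ell)\Big)\longrightarrow\exp\bigg(-\frac{\int_0^\infty|\sum_ju_jg_{s_j}|^\alpha}{\int_0^\infty|g_1|^\alpha}\bigg).
\end{equation}
\end{thm}

Every sequence $\ell_M$ allowed in the theorem has a subsequence that falls under (a), (b) or (c). So the list of limit laws is complete, and it includes both critical windows. The limit in \eqref{eq:process} is a Brownian motion for $\alpha=2$. For $1<\alpha<2$ it is the real harmonizable fractional stable motion with Hurst index $1-1/\alpha$ (see \cite{ST}).

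\begin{cor*}
In either model,
\[ \E\Delta\leq CM\prod_{i=1}^Mw_{n_i}(1),\qquad \lim_{\delta\to0}\limsup_{M\to\infty}\PP\Big(\Delta\leq\delta\prod_{i=1}^Mw_{n_i}(1)\Big)=0. \]
\end{cor*}

Since $w_m(1)<\sqrt m$, the discrepancy is smaller by a power of $N$ than that of $N$ independent uniform points.

The main step towards Theorem \ref{thm:main} is a comparison principle. It says that in a wide class of linear statistics the traces of the powers of $W$ may be treated as independent. Here $\|\cdot\|$ is the norm of $L^2(\T)$.

\begin{thm}\label{thm:comp}
Let $a_1,a_2,\ldots$ be complex numbers, depending on $M$, such that
\begin{enumerate}[(i)]
\item $\sup_tt|a_t|$ is negligible;
\item $\sup_tt\,\E|a_tY|^p\leq M$ for all large $M$ and some $p=p_M\in[1,2]$;
\item $\sum_t\E\min(1,|a_tY|^2)=O(1)$, and $\limsup_M\sum_t\PP(|a_tY|>A)\to0$ as $A\to\infty$.
\end{enumerate}
Let $Y_1,Y_2,\ldots$ be independent copies of $Y$. In either model, define the mean square convergent series
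\[ X(x)=2\re\sum_{t\geq1}a_te(-tx)\Tr W^t,\qquad X^*(x)=2\re\sum_{t\geq1}a_te(-tx)Y_t. \]
Then for every bounded Lipschitz function $\Psi$ on $\R^2$,
\[ \E\Psi\big(X(0),\|X\|\big)-\E\Psi\big(X^*(0),\|X^*\|\big)\longrightarrow0. \]
\end{thm}

\begin{remark}[Qubits and fermions]
Let all $n_i$ equal $2$. From $w_2(p)=\Gamma(1+p)/\Gamma(1+p/2)^2$ we get
\[ e^{-h(2)}=(2/e)^M,\qquad e^{-h(1)}=(e/\pi)^M,\qquad e^{\Lambda(1)}=(4/\pi)^M. \]
Thus the Gaussian law holds for arcs with up to about $N^{0.557}$ eigenvalues, and the Cauchy law takes over at about $N^{0.791}$ eigenvalues. For a fixed irrational $\ell$, the variable $\frac{\pi^2}{4}(\frac\pi4)^MD(0,\ell)$ is asymptotically standard Cauchy. Moreover $\log\Delta/\log N\to\log_2(4/\pi)=0.348\ldots$ in probability.
\end{remark}

\begin{remark}[The averaged variance misses both transitions]
Formula \eqref{eq:fourier} and facts (F1), (F4) below give
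\[ \E D(0,\ell)^2=\E V(\ell)=N\ell\,(1+O(M\ell)). \]
This is the Poisson value for all $\ell=o(1/M)$. A typical matrix behaves differently. By \eqref{eq:V}, in case (a) we have $V(\ell)/(N\ell)-\Phi(y_2)\to0$ in probability. When $\alpha<2$, the number variance is exponentially smaller than $N\ell$, and it stays random in the limit. In case (c), for instance, $V(\ell)/\sigma^2$ converges in law to $\pi/(4\mathcal N^2)$, with $\mathcal N$ standard Gaussian.
\end{remark}

\begin{remark}[Heuristic]
The count $D(0,\ell)$ is roughly $\ell$ times a sum of $1/\ell$ traces $\Tr W^t$. Each trace is a product of $M$ factors. The values that dominate its $p$-th moment have probability about $e^{-h(p)}$, so they occur in the sum only if $1/\ell>e^{h(p)}$. This suggests $h(\alpha)=\log(1/\ell)$. The index cannot drop below $1$, because the Fourier coefficients of an arc decay only like $1/t$.

The difficulty is that all the traces are functions of the same $O(M)$ angles. One cannot just compute moments of $D$, since they are dominated by rare events. We truncate the traces and then control every linear relation between the times $t$. A matroid decomposition reduces the relations to two kinds. One is suppressed by the permutation symmetry of the factors, and the other by a strict form of the Cauchy--Schwarz inequality.
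\end{remark}

\begin{remark}[Earlier work]
Besides \cite{TSKZZ,Tk}, Poisson limits on the scale of the mean spacing are known for random signed sums \cite{BCMN,BK}. For free fermions, the averaged form factor was studied in \cite{LVG}, and the distribution of a single trace at late times in \cite{COH,MMF}. We know of no earlier result on the transitions in Theorem \ref{thm:main}.

For sums of \emph{independent} random exponentials, the passage from Gaussian to stable laws is due to Bovier, Kurkova and L\"owe \cite{BKL} and to Ben Arous, Bogachev and Molchanov \cite{BBM}. Our analysis of $X^*$ is a weighted version of that computation. Case (c) is reminiscent of Kesten's Cauchy law for circle rotations \cite{Ke}. The idea that such a law comes from a sparse set of large harmonics appears in the work of Dolgopyat and Fayad \cite{DF}.
\end{remark}

\section{Proofs}

We begin with the properties of the two models on which everything rests. Assume $M\geq n$. Let $G=\T^{n_1}\times\cdots\times\T^{n_M}$. Norms $\|\cdot\|_p$ refer to the uniform measure on $G$. The \emph{degree} of a trigonometric polynomial is the largest absolute value of its frequencies in a single variable. For $x\in\T^m$ and $\theta=(\theta_1,\ldots,\theta_M)\in G$ put
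\[ S(x)=e(x_1)+\cdots+e(x_m),\qquad R(x)=|S(x)|,\qquad Z(\theta)=\prod_{i=1}^MS(\theta_i). \]
In the tensor model let $\theta_i$ list the eigenphases of $U_i$ in random order. In the Fock model let $\theta_i=(\omega_i,\omega_i+\xi_i)$. Here the $\xi_i$ are the eigenphases of $U$ in random order, the $\omega_i$ are independent and uniform, and $\omega=\sum\omega_i$. In both models the eigenphases of $W$ are the sums of one coordinate from each $\theta_i$. Hence
\[ Z_t:=\Tr W^t=Z(t\theta). \]
We realise $Y_t$ as $Z(\Theta_t)$, with $\Theta_t$ independent and uniform on $G$. Expanding the indicator of an arc gives
\begin{equation}\label{eq:fourier}
D(x,s\ell)=2\re\sum_{t\geq1}\ell g_s(t\ell)e(-tx)Z_t.
\end{equation}
The series converges in $L^2(\T)$. It also converges in mean square for each $x$, because each of the $N$ sums of coordinates is uniform on $\T$.

\medskip\noindent\textbf{(F1)} By Weyl's formula, $\theta$ has a density $\rho$ which is a trigonometric polynomial of degree less than $M$. Hence $t\theta$ is uniform on $G$ for $t\geq M$.

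\medskip\noindent\textbf{(F2)} Call a function on $G$ \emph{equivariant} if, for every $i$, it is symmetric in the coordinates of $\theta_i$ and is multiplied by $e(s)$ when $(s,\ldots,s)$ is added to $\theta_i$. The function $Z$ is an example. The law of $\theta$ is invariant under these additions. So for bounded equivariant $F_t$ and finite sums over $t\geq1$,
\begin{equation}\label{eq:orth}
\E\Big(2\re\sum_tF_t(t\theta)\Big)^2=2\sum_t\E|F_t(t\theta)|^2.
\end{equation}
The same holds with $\Theta_t$ in place of $t\theta$. Moreover, the Fourier coefficients of an equivariant $F$ satisfy
\begin{equation}\label{eq:flat}
\max|\widehat F|\leq N^{-1/2}\|F\|_2.
\end{equation}
Indeed, in every frequency of $F$ the $n_i$ integers belonging to $\theta_i$ sum to $1$. They are therefore not all equal, and have at least $n_i$ distinct rearrangements. So every nonzero coefficient is repeated at least $N$ times, and \eqref{eq:flat} follows from Parseval's identity.

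\medskip\noindent\textbf{(F3)} Let $\nu_m$ be the law of the eigenphases of a Haar matrix from $U(m)$ in the tensor model, and the uniform measure on $\T^m$ in the Fock model. Its density is positive almost everywhere and has degree less than $m$. For continuous $\varphi_m\geq0$ on $\T^m$,
\begin{equation}\label{eq:had}
\E\prod_i\varphi_{n_i}(\theta_i)\leq\prod_i\int\varphi_{n_i}\,\dd\nu_{n_i}.
\end{equation}
In the tensor model this is an equality. In the Fock model, by Heine's identity, the left side is the $M\times M$ Toeplitz determinant with the nonnegative symbol $\xi\mapsto\int\varphi_2(s,s+\xi)\,\dd s$. Hadamard's inequality bounds it by the product of the diagonal entries.

\medskip\noindent\textbf{(F4)} For all $t\geq1$,
\[ \E|Z_t|^2\leq N,\qquad\E|Z_t|\leq e^{\Lambda(1)},\qquad\E|Z_t|^{1/2}\leq e^{\Lambda(1)/2-cM}, \]
and the same holds for $Y$. To see this, we check that $\int R(tx)^p\,\dd\nu_m(x)\leq w_m(p)$ for $p\geq1$. This is an equality when $tx$ is uniform, which leaves the tensor model with $t<m$. By a theorem of Rains \cite{R}, the eigenvalues of the $t$-th power of a Haar matrix from $U(m)$ are distributed as those of a block diagonal matrix $U'$ with independent Haar blocks of sizes $\lceil(m-j)/t\rceil$, $0\leq j<t$. The law of $U'$ is invariant under multiplication by diagonal unitary matrices, so
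\[ \E|\Tr U'|^p=\E\int_{\T^m}\Big|\sum_jU'_{jj}e(x_j)\Big|^p\dd x\leq w_m(p). \]
The inequality holds because the integral is a convex function of $(U'_{jj})$ on the unit polydisc, and equals $w_m(p)$ at the extreme points. Next, $R(tx)$ is not constant, and it has only finitely many different laws as $t$ and $m\leq n$ vary. So Jensen's inequality gives $\int R(tx)^{1/2}\dd\nu_m\leq e^{-c}w_m(1)^{1/2}$. It remains to apply \eqref{eq:had}.

\medskip
We shall also use the tilted measures $\dd\PP_p=|Y|^pe^{-\Lambda(p)}\dd\PP$ for $p\in[1,2]$, with expectation $\E_p$. Under $\PP_p$ the variable
\[ \Sigma_p=\log|Y|-\Lambda'(p) \]
is a sum of $M$ independent centred variables with uniformly bounded third absolute moments. Its variance is $\Lambda''(p)\asymp M$, so it obeys the central limit theorem, also when $p$ depends on $M$. Note that $h'(p)=p\Lambda''(p)\asymp M$ on $[1,2]$, and that $h(1)=\int_0^1p\Lambda''(p)\,\dd p\asymp M$. Since $w_m(1)>\int\re(e(-x_1)S(x))\,\dd x=1$, and $R<m$ almost everywhere,
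\begin{equation}\label{eq:gaps}
\Lambda(1)\geq cM,\qquad\log N-h(2)=2\big(\log N-\Lambda'(2)\big)\geq cM.
\end{equation}

\subsection{Three lemmas}

Call a set $\{u_1,\ldots,u_d\}$ of $d$ positive integers \emph{$H$-free} if $b_0+b_1u_1+\cdots+b_du_d=0$ has no nonzero integer solution with all $|b_j|\leq H$. The first lemma concerns a single factor. The gain in it will later be raised to the power $M$.

\begin{lem}\label{lem:gain}
For every $d\geq1$ there are $c>0$ and $H_0$ with the following property. If $\mathcal U\neq\mathcal V$ are $H_0$-free sets with $d$ elements each, $p\in[1,2]$ and $2\leq m\leq n$, then
\[ \int\prod_{u\in\mathcal U}R(ux)^{p/2}\prod_{v\in\mathcal V}R(vx)^{p/2}\,\dd\nu_m(x)\leq(1-c)\,w_m(p)^d. \]
\end{lem}

\begin{proof}
Let $P(x)=\prod_{u\in\mathcal U}R(ux)^2$ and $Q(x)=\prod_{v\in\mathcal V}R(vx)^2$. These trigonometric polynomials have integer coefficients and take values in $[0,n^{2d}]$.

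We claim that $P\neq Q$. After cancelling common factors we may assume for this purpose that $\mathcal U$ and $\mathcal V$ are disjoint and nonempty. For $x=(s,0,\ldots,0)$ and $z=e(s)$,
\[ P=z^{-\sum u}\prod_{u\in\mathcal U}(m-1+z^u)\big(1+(m-1)z^u\big). \]
The two lowest exponents of $z$ here differ by $\min\mathcal U$. In $Q$ they differ by $\min\mathcal V\neq\min\mathcal U$, which proves the claim.

So $P-Q$ has a Fourier coefficient of modulus at least $1$, and $\int|P-Q|\,\dd x\geq1$. The set $\{|P-Q|\geq\frac12\}$ thus has Lebesgue measure at least $\frac12n^{-2d}$. Its $\nu_m$-measure is bounded below too, because Lebesgue measure is absolutely continuous with respect to $\nu_m$. On this set $|P^{p/4}-Q^{p/4}|\geq\frac18n^{-2d}$. Hence, with $c_1>0$ depending only on $d$ and $n$,
\[ 2\int(PQ)^{p/4}\,\dd\nu_m\leq\int P^{p/2}\,\dd\nu_m+\int Q^{p/2}\,\dd\nu_m-c_1. \]
In the two integrals on the right, replace $R^p$ by its Fej\'er mean of degree $H_0\geq n$. The error tends to $0$ as $H_0\to\infty$, uniformly in $p$, $\mathcal U$ and $\mathcal V$. After the replacement both integrals equal $w_m(p)^d$, since by freeness only the constant terms contribute.
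\end{proof}

The second lemma will organise the linear relations between the times.

\begin{lem}\label{lem:matroid}
The ground set of a finite matroid has a partition $E_0\cup E_1$ such that
\begin{itemize}
\item the restriction to $E_0$ has two disjoint bases $B_1,B_2$;
\item the contraction by $E_0$ has bases $B_1',B_2'$ with $B_1'\cup B_2'=E_1$, and these intersect unless $E_1$ is empty.
\end{itemize}
\end{lem}

\begin{proof}
We use two theorems of Edmonds \cite{E1,E2} about a matroid on a set $E$. First, $E$ is a union of two independent sets if and only if $|I|\leq2\rk I$ for all $I\subset E$. Second, there are two disjoint bases if and only if $|E\setminus I|\geq2(\rk E-\rk I)$ for all $I\subset E$.

Let $E_0$ be a largest set among those that maximise $|I|-2\rk I$, and let $E_1$ be its complement. The second theorem applies to the restriction to $E_0$. For every nonempty $I\subset E_1$ we have $|I|<2(\rk(E_0\cup I)-\rk E_0)$. By the first theorem, two independent sets of the contraction cover $E_1$, and we extend them to bases. If $E_1$ is nonempty, the case $I=E_1$ shows that each of these bases has more than $|E_1|/2$ elements.
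\end{proof}

The third lemma is a form of the nonlattice local limit theorem \cite{St}. We include the usual argument because the summands vary with $M$.

\begin{lem}\label{lem:llt}
Let $p=p_M\in[1,2]$. The quantity
\[ p\sqrt{2\pi\Lambda''(p)}\;\E_p\big[e^{-p(\Sigma_p-z)};\ \Sigma_p>z\big] \]
is bounded uniformly in $M$ and $z\in\R$. It tends to $1$ if $z=o(\sqrt M)$.
\end{lem}

\begin{proof}
The characteristic function of a summand of $\Sigma_p$ has modulus $|w_m(p+i\xi)|/w_m(p)$. This is continuous in $(p,\xi)$. It is less than $1$ for $\xi\neq0$, because the law of $R$ has no atoms. Together with the Taylor expansion at $0$, this gives $|\E_pe^{i\xi\Sigma_p}|\leq e^{-cM\xi^2}$ on any bounded interval of $\xi$.

Let $\chi$ be continuous and integrable, with compactly supported Fourier transform. By Fourier inversion, $\sqrt{2\pi\Lambda''(p)}\,\E_p\chi(\Sigma_p-z)$ is uniformly bounded. By the central limit theorem and dominated convergence, it tends to $\int\chi$ if $z=o(\sqrt M)$. The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions, see \cite{Va}). So both statements hold for such indicators. Approximating $pe^{-ps}\mathbf 1_{s>0}$ by step functions finishes the proof, with the uniform bound controlling the tail.
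\end{proof}

\subsection{Proof of Theorem \ref{thm:comp}}

Put $\eps=\sup_tt|a_t|$ and
\[ \mathcal T=\{t\in\Z:\ e^{\sqrt M}<t\leq\eps N\}. \]
Then $\sum_{t\in\mathcal T}1/t=O(M)$. Assumption (ii) reads
\begin{equation}\label{eq:at}
|a_t|^pe^{\Lambda(p)}\leq M/t.
\end{equation}

\medskip\noindent\emph{Step 1. Low and high frequencies.}
Since $\Lambda(p)/p\geq\Lambda(1)$, we have $|a_t|\leq Me^{-\Lambda(1)}$. By (F4),
\begin{equation}\label{eq:null}
\sup_t\E|a_tZ_t|^{1/2}+\sup_t\E|a_tY|^{1/2}\leq2\sqrt Me^{-cM}.
\end{equation}
The square root is subadditive, so $\sum_{t\leq e^{\sqrt M}}|a_tZ_t|\to0$ in probability. By \eqref{eq:orth}, the terms with $t>\max(e^{\sqrt M},\eps N)$ contribute to $X(x)$ a variable with second moment at most $2N\eps^2\sum t^{-2}\leq4\eps$. The same is true for $X^*$. So we may restrict both series to $t\in\mathcal T$.

\medskip\noindent\emph{Step 2. Truncation and smoothing.}
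Fix $A\geq1$. Constants may now depend on $A$. Let $\tau(z)=z\min(1,A/|z|)$. Let $\kappa$ be the product of the Fej\'er kernels of degree $K=M^5$ in all the coordinates of $G$. Define
\[ F_t=\tau(a_tZ),\qquad f_t=F_t*\kappa. \]
Both functions are equivariant, and $f_t$ has degree at most $K$. From $|\tau(z)|\leq A\min(1,|z|^{p/2})$ and \eqref{eq:at} we get
\begin{equation}\label{eq:norms}
\|f_t\|_\infty\leq A,\qquad\|f_t\|_2^2\leq A^2M/t,
\end{equation}
and
\begin{equation}\label{eq:pointwise}
|f_t(\theta)|\leq A\Big(\frac Mt\Big)^{1/2}e^{-\Lambda(p)/2}\prod_{i=1}^M\big(R(\theta_i)^{p/2}+\delta_M\big).
\end{equation}
Here $\delta_M\to0$ bounds the uniform distance between $R^{p/2}$ and its Fej\'er mean.

Let us estimate the cost of smoothing. For $\eta\in G$ let $|\eta|\leq nM$ be the sum of the distances of its coordinates from $0$. Changing one factor at a time, and using $w_m(p)\geq1$, we find
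\[ \|Z(\cdot+\eta)-Z\|_p\leq2\pi|\eta|e^{\Lambda(p)/p}. \]
Also $|\tau(z)-\tau(z')|^2\leq\min(|z-z'|,2A)^2\leq4A^2|z-z'|^p$. Therefore
\[ \sum_{t\in\mathcal T}\|F_t-f_t\|_2^2\leq C\sum_{t\in\mathcal T}\frac Mt\int|\eta|^p\kappa(\eta)\,\dd\eta\leq CM^4\frac{\log K}{K}\longrightarrow0. \]
Put
\[ \tilde X(x)=2\re\sum_{t\in\mathcal T}e(-tx)f_t(t\theta),\qquad\tilde X^*(x)=2\re\sum_{t\in\mathcal T}e(-tx)f_t(\Theta_t). \]
By (F1), the truncation changes no term with $t\in\mathcal T$, except on an event of probability at most $\sum_t\PP(|a_tY|>A)$. In view of (iii) and \eqref{eq:orth}, it suffices to prove the theorem for $\tilde X$ and $\tilde X^*$, with $A$ fixed.

\medskip\noindent\emph{Step 3. Reduction to moments.}
The variable $\tilde X^*(0)$ is a sum of independent, centred, uniformly bounded variables. By (iii) their total variance is bounded. Likewise $\|\tilde X^*\|^2=2\sum|f_t(\Theta_t)|^2$ is a sum of independent, nonnegative, uniformly bounded variables with bounded total mean. So the pair $(\tilde X^*(0),\|\tilde X^*\|^2)$ has uniformly bounded exponential moments, and its subsequential limits are determined by their moments.

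It is thus enough to show that its joint moments differ by $o(1)$ from those of $(\tilde X(0),\|\tilde X\|^2)$. The latter are averages of $\E\tilde X(x_1)\cdots\tilde X(x_k)$ over the $x_j$, and similarly for $\tilde X^*$. Fix $k$. For $\mathbf t=(t_1,\ldots,t_k)\in\mathcal T^k$ let $\phi_j$ be $f_{t_j}$ or $\overline{f_{t_j}}$, according to a fixed pattern of conjugations. We shall prove that
\begin{equation}\label{eq:goal}
\sum_{\mathbf t\in\mathcal T^k}\Big|\E\prod_j\phi_j(t_j\theta)-\E\prod_j\phi_j(\Theta_{t_j})\Big|\quad\text{is negligible.}
\end{equation}

Let $H=kK$. Call $\mathbf t$ \emph{free} if the set of its distinct entries is $H$-free. The density $\rho$, and any product of some of the $\phi_j$, have degree at most $H$. Expanding in Fourier series, we see that the two expectations in \eqref{eq:goal} are equal for free $\mathbf t$.

The second expectation vanishes unless each entry of $\mathbf t$ occurs at least twice. In that case \eqref{eq:norms} bounds it by $A^k\prod_u(M/u)$, where $u$ runs over the distinct entries. If $\mathbf t$ is not free, then one of these is determined by the others through one of $M^{O(1)}$ relations. Its reciprocal is at most $e^{-\sqrt M}$. So the non-free $\mathbf t$ contribute at most $M^{O(1)}e^{-\sqrt M}$ through the second expectation. It remains to bound the first one.

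\medskip\noindent\emph{Step 4. The matroid of relations.}
Let $\mathcal L(\mathbf t)\subset\Q^{\{0,\ldots,k\}}$ be the span of the integer vectors $b$ with entries in $[-H,H]$ that satisfy
\begin{equation}\label{eq:rel}
b_0+b_1t_1+\cdots+b_kt_k=0.
\end{equation}
There are at most $(2H+1)^{(k+1)^2}=M^{O(1)}$ such spaces. So we may fix one of them, $\mathcal L$, and consider only the $\mathbf t\in\mathcal T^k$ with $\mathcal L(\mathbf t)=\mathcal L$.

Let $\mathbf e_0,\ldots,\mathbf e_k$ be the standard basis, and note that $\mathbf e_0\notin\mathcal L$. The images of $\mathbf e_1,\ldots,\mathbf e_k$ modulo $\mathcal L+\Q\mathbf e_0$ define a matroid on $\{1,\ldots,k\}$. A set $I$ is independent if and only if no nonzero vector of $\mathcal L$ is supported in $\{0\}\cup I$. In that case the $t_j$, $j\in I$, are distinct and form an $H$-free set. If $B$ is a basis, then the $t_j$, $j\in B$, determine $\mathbf t$. Hence the weight
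\[ \Omega(\mathbf t)=\sum_{B\text{ basis}}\ \prod_{j\in B}\frac1{t_j}\qquad\text{satisfies}\qquad\sum_{\mathbf t:\ \mathcal L(\mathbf t)=\mathcal L}\Omega(\mathbf t)\leq M^{O(1)}. \]
To prove \eqref{eq:goal} it is enough to show that $|\E\prod_j\phi_j(t_j\theta)|/\Omega(\mathbf t)$ is negligible, uniformly in $\mathcal L$ and in non-free $\mathbf t$. Note that for any two bases $B$ and $B'$,
\begin{equation}\label{eq:amgm}
\prod_{j\in B}t_j^{-1/2}\prod_{j\in B'}t_j^{-1/2}\leq\Omega(\mathbf t).
\end{equation}

For large $M$ every singleton is independent. Indeed, by Cramer's rule $\mathcal L$ is cut out by integer linear forms with coefficients of size $M^{O(1)}$. One of these forms, $\lambda$, has $\lambda(\mathbf e_0)\neq0$. If $\{j\}$ were dependent, then $t_j\mathbf e_0-\mathbf e_j\in\mathcal L$. This gives $t_j=\lambda(\mathbf e_j)/\lambda(\mathbf e_0)\leq M^{O(1)}$, whereas $t_j>e^{\sqrt M}$.

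Now take $E_0,E_1,B_1,B_2,B_1',B_2'$ from Lemma \ref{lem:matroid}.

\medskip\noindent\emph{Step 5. The case $E_1=\emptyset$.}
Here $B_1$ and $B_2$ are disjoint bases of the whole matroid, of size $d$, say. Since $\mathbf t$ is not free, some entry $t_l$ differs from all $t_j$ with $j\in B_1$. Extend $\{l\}$ to a basis $B\subset B_2\cup\{l\}$. Then $B$ is disjoint from $B_1$, and $\{t_j\}_{j\in B}$ and $\{t_j\}_{j\in B_1}$ are different $H$-free sets.

Bound $|\phi_j|$ by \eqref{eq:pointwise} for $j\in B\cup B_1$, and by $A$ for the other $j$. By Lemma \ref{lem:gain}, for large $M$,
\[ \int\prod_{j\in B\cup B_1}\big(R(t_jx)^{p/2}+\delta_M\big)\,\dd\nu_m(x)\leq(1-c/2)\,w_m(p)^d. \]
We apply \eqref{eq:had}. The factors $e^{\pm d\Lambda(p)}$ cancel, and \eqref{eq:amgm} yields
\[ \Big|\E\prod_j\phi_j(t_j\theta)\Big|\leq A^kM^d(1-c/2)^M\,\Omega(\mathbf t). \]

\medskip\noindent\emph{Step 6. The case $E_1\neq\emptyset$.}
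In this case we use cancellation. Let $\mathcal L_\Z$ be the set of integer points of $\mathcal L$. Let $(\eta_0,\ldots,\eta_k)$ be Haar distributed on the compact group
\[ \mathcal G=\Big\{\eta\in G^{k+1}:\ \sum_jb_j\eta_j=0\text{ for all }b\in\mathcal L_\Z\Big\}. \]
A character of $G^{k+1}$ is given by an integer matrix with rows $0,\ldots,k$ and one column for each coordinate of $G$. It is trivial on $\mathcal G$ exactly when all its columns lie in $\mathcal L_\Z$. A column with entries in $[-H,H]$ lies in $\mathcal L_\Z$ exactly when it satisfies \eqref{eq:rel}. Expanding both sides in Fourier series, we obtain the identity
\begin{equation}\label{eq:lift}
\E\prod_{j=1}^k\phi_j(t_j\theta)=\E\,\rho(\eta_0)\prod_{j=1}^k\phi_j(\eta_j).
\end{equation}
The same description of characters shows that, for an independent set $I$, the variables $\eta_j$ with $j\in\{0\}\cup I$ are independent and uniform. Since $\rho\geq0$ and $\int\rho=1$, the Cauchy--Schwarz inequality gives
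\begin{equation}\label{eq:dense}
\E\,\rho(\eta_0)\prod_{j\in E_0}|\phi_j(\eta_j)|\leq A^k\prod_{j\in B_1\cup B_2}\|\phi_j\|_2.
\end{equation}

Next we condition on $\eta_0$ and $(\eta_j)_{j\in E_0}$. This amounts to averaging over translations by the subgroup of $\mathcal G$ on which these coordinates vanish. The averaging kills a character of $(\eta_j)_{j\in E_1}$ unless all its columns lie in the projection $\mathcal L'$ of $\mathcal L_\Z$ to $\Z^{E_1}$. So the conditional expectation of $\prod_{j\in E_1}\phi_j(\eta_j)$ has modulus at most
\begin{equation}\label{eq:dual}
\sum_{(\mathbf b_j)_{j\in E_1}}\ \prod_{j\in E_1}|\widehat{\phi_j}(\mathbf b_j)|,
\end{equation}
where we sum over the matrices with rows $\mathbf b_j$ and with columns in $\mathcal L'$.

The set $B_1'$ is independent in the contraction, so no nonzero vector of $\mathcal L'$ is supported in $B_1'$. A matrix in \eqref{eq:dual} is therefore determined by its rows in $E_1\setminus B_1'$. It is also determined by its rows in $E_1\setminus B_2'$. These two sets are disjoint, and the remaining rows form the nonempty set $I=B_1'\cap B_2'$. We use \eqref{eq:flat} for $j\in I$, and then the Cauchy--Schwarz inequality and Parseval's identity. This bounds \eqref{eq:dual} by
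\[ N^{-|I|/2}\prod_{j\in E_1}\|\phi_j\|_2. \]
Combine this with \eqref{eq:lift}, \eqref{eq:dense} and \eqref{eq:norms}. Since $B_1\cup B_1'$ and $B_2\cup B_2'$ are bases, \eqref{eq:amgm} gives
\begin{align*}
\Big|\E\prod_j\phi_j(t_j\theta)\Big|&\leq M^{O(1)}\prod_{j\in I}\Big(\frac{t_j}N\Big)^{1/2}\prod_{j\in B_1\cup B_1'}t_j^{-1/2}\prod_{j\in B_2\cup B_2'}t_j^{-1/2}\\
&\leq M^{O(1)}\eps^{1/2}\,\Omega(\mathbf t).
\end{align*}
By (i), $\eps$ is negligible. This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Theorem \ref{thm:main} for $N\ell\geq e^{\sqrt M}$}

By passing to subsequences, we may treat the ranges $N\ell\geq e^{\sqrt M}$ and $N\ell<e^{\sqrt M}$ separately. We may also assume that $y_1$ and $y_2$ converge in $[-\infty,\infty]$.

Let $g=g_1$ or, if $\alpha>1$, let $g=\sum_ju_jg_{s_j}$. Put $\gamma=1$ for $g=g_1$, and $\gamma=\int_0^\infty|g|^\alpha/\int_0^\infty|g_1|^\alpha$ otherwise. We have $|g(\xi)|+|g'(\xi)|\leq C\min(1,1/\xi)$ for $\xi>0$. In view of \eqref{eq:fourier}, we apply Theorem \ref{thm:comp} with
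\[ a_t=\ell g(t\ell)/\sigma, \]
taking $p=2$ in case (a), $p=p_M$ in case (b), and $p=1$ in case (c).

In case (b), the assumptions on $y_1$, $y_2$ and the relation $h'\asymp M$ give
\begin{equation}\label{eq:pb}
\sqrt M\min(p-1,2-p)\to\infty,\qquad C_p\asymp\frac1{(p-1)(2-p)}=o(\sqrt M).
\end{equation}
Here the first integral in $C_p$ is of order $1/(2-p)$ and the second is of order $1/(p-1)$. The definition of $\sigma$ can be written as
\begin{equation}\label{eq:sb}
\ell^{-1}(\ell/\sigma)^pe^{\Lambda(p)}=\sqrt{2\pi\Lambda''(p)}/C_p.
\end{equation}

Let us check (i). We have $t|a_t|\leq C/\sigma$. In case (a), $\sigma^2\geq ce^{\sqrt M}$. In case (c), $\sigma$ grows exponentially by \eqref{eq:gaps}. In case (b), $\log\sigma=\Lambda'(p)-h(p)+O(\log M)$. The function $\Lambda'-h$ decreases on $[1,2]$ and equals $\log N-\Lambda'(2)\geq cM$ at $2$. So (i) holds in all cases.

For (ii), note that $t\,\E|a_tY|^p\leq C\ell^{-1}(\ell/\sigma)^pe^{\Lambda(p)}$. This is $O(1)$ in cases (a) and (c), and $O(\sqrt M)$ in case (b).

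We use two families of test functions $\psi$, indexed by $u>0$, with associated numbers $\beta_p$:
\begin{align*}
\psi(r)&=1-J_0(ur),&\beta_p&=u^p;\\
\psi(r)&=1-e^{-ur^2/2},&\beta_p&=\Gamma(1+p/2)(2u)^{p/2}.
\end{align*}
Both satisfy $0\leq\psi(r)\leq C\min(1,r^2)$ and $|\psi'(r)|\leq C\min(r,r^{-1/2})$, and $\psi(r)\sim\beta_2r^2/4$ as $r\to0$. Scaling and the identity $e^{-r^2/2}=\int_0^\infty J_0(rs)se^{-s^2/2}\dd s$ give, for $1\leq p<2$,
\begin{equation}\label{eq:mellin}
\int_0^\infty\frac{\psi(r)}{r^{1+p}}\,\dd r=\beta_p\int_0^\infty\frac{1-J_0(r)}{r^{1+p}}\,\dd r.
\end{equation}
For $p=1$ the last integral equals $1$. We shall prove that
\begin{equation}\label{eq:levy}
\sum_{t\geq1}\E\psi(2|a_tY|)\longrightarrow\gamma\beta_\alpha.
\end{equation}

This suffices. Indeed, \eqref{eq:levy} for the second family, with $u=1$ and $u=A^{-2}$, gives (iii). Since the law of $Y$ is rotation invariant, the product $\prod_t(1-\E\psi(2|a_tY|))$ equals $\E\exp(\pm iuX^*(0))$ for the first family. For the second family it equals $\E\exp(-u\|X^*\|^2)$. By \eqref{eq:null} its factors tend to $1$ uniformly, so it converges to $\exp(-\gamma\beta_\alpha)$. Theorem \ref{thm:comp} then yields \eqref{eq:D}, \eqref{eq:V} and \eqref{eq:process}.

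\medskip\noindent\emph{Case (a).}
Let $y=\lim y_2$. The function $\tilde\psi(r)=\psi(r)/r^2$ is continuous on $[0,\infty]$, with $\tilde\psi(0)=\beta_2/4$ and $\tilde\psi(\infty)=0$. The sum in \eqref{eq:levy} equals
\[ \frac8{\Phi(y_2)}\ \ell\sum_t|g(t\ell)|^2\,\E_2\tilde\psi\big(2|g(t\ell)|\,\ell|Y|/\sigma\big). \]
We have $\log(\ell|Y|/\sigma)=\Sigma_2-y_2\sqrt{\Lambda''(2)}+O(1)$. So under $\PP_2$ the variable $\ell|Y|/\sigma$ converges in law on $[0,\infty]$. The limit has mass $\Phi(y)$ at $0$ and the rest at $\infty$. For any $\delta>0$, the expectations therefore tend to $\Phi(y)\beta_2/4$ uniformly over the $t$ with $|g(t\ell)|\geq\delta$. The other $t$ contribute $O(\delta)$. Since $\ell\to0$ and $\int_0^\infty|g_1|^2=\frac12$, the sum tends to $2\beta_2\int_0^\infty|g|^2=\gamma\beta_2$.

\medskip\noindent\emph{Case (b).}
By \eqref{eq:pb} we can choose $\lambda=o(\sqrt M)$ with $\lambda\min(p-1,2-p)\to\infty$. Define $\zeta(r)$ for $r>0$ by
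\[ \PP(\ell|Y|/\sigma>r)=\frac{\ell\,\zeta(r)}{p\,C_p\,r^p}. \]
By \eqref{eq:sb}, $\zeta(r)$ is the quantity in Lemma \ref{lem:llt}, with
\[ z=\log(r\sigma/\ell)-\Lambda'(p)=\log r+O(\log M). \]
So $\zeta$ is uniformly bounded, and $\zeta(r)\to1$ uniformly for $|\log r|\leq2\lambda$. For $v>0$,
\[ \E\psi(v\ell|Y|/\sigma)=\frac{\ell v^p}{p\,C_p}\int_0^\infty\psi'(r)r^{-p}\zeta(r/v)\,\dd r. \]
The integral of $|\psi'(r)|r^{-p}$ is $O(1/(2-p))$, and its part over $|\log r|>\lambda$ is $o(1/(2-p))$. Hence the expectation is $O((p-1)\ell v^p)$ for all $v$. Integration by parts and \eqref{eq:mellin} show that, uniformly for $|\log v|\leq\lambda$,
\[ \E\psi(v\ell|Y|/\sigma)=\frac{(\beta_p+o(1))\,\ell v^p}{\int_0^\infty|2g_1|^p}. \]
We sum over the bounded numbers $v=v_t=2|g(t\ell)|$. The $t$ with $v_t<e^{-\lambda}$ contribute at most
\[ C(p-1)\int_0^\infty\min(e^{-\lambda},C/\xi)^p\,\dd\xi=O(e^{-(p-1)\lambda})=o(1), \]
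both to the sum and to its main term. The total variation of $|g|^p$ is $O(1/(p-1))$, so $\ell\sum_tv_t^p=\int_0^\infty|2g|^p+O(\ell/(p-1))$. Thus the sum in \eqref{eq:levy} equals
\[ \beta_p\frac{\int_0^\infty|g|^p}{\int_0^\infty|g_1|^p}+o(1), \]
which tends to $\gamma\beta_\alpha$.

\medskip\noindent\emph{Case (c).}
Here $g=g_1$. Let $y=\lim y_1$ and
\[ Q(v)=\frac1v\sum_{t\geq1}\psi\Big(\frac{v|\sin\pi t\ell|}{t}\Big). \]
The sum in \eqref{eq:levy} equals
\begin{equation}\label{eq:c}
\frac{2e^{\Lambda(1)}}{\pi\sigma}\,\E_1Q\Big(\frac{2|Y|}{\pi\sigma}\Big)=\frac1{\mu\Phi(-y_1)}\,\E_1Q\Big(\frac{2|Y|}{\pi\sigma}\Big).
\end{equation}
From $\psi(r)\leq C\min(1,r^2)$ and $\sum_tt^{-2}\sin^2\pi t\ell\leq\pi^2\ell/2$ we get $Q(v)\leq C\min(1,v\ell)$.

We claim that $Q(v)\to\mu\beta_1$ along any sequence $v=v_M$ with $v\ell\to\infty$. For fixed $\delta>0$, the terms with $t\notin[\delta v,v/\delta]$ contribute $O(\delta)$. Split the remaining range into blocks whose lengths are $o(v)$ but much larger than $1/\ell$. On each block $v/t$ is constant up to $o(1)$. The points $t\ell$ become equidistributed in $\T$, uniformly over the blocks, as one sees by summing a geometric series. If $\ell$ is a constant rational, they become equidistributed in $q^{-1}\Z/\Z$ instead. Let $\dd s$ be the uniform probability measure on the relevant group, so that $\int|\sin\pi s|\,\dd s=\mu$. Letting $\delta\to0$, we obtain
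\[ Q(v)\longrightarrow\int_0^\infty\!\!\int\psi\big(|\sin\pi s|/\xi\big)\,\dd s\,\dd\xi=\mu\int_0^\infty\frac{\psi(r)}{r^2}\,\dd r=\mu\beta_1. \]
Finally, $\log(\ell|Y|/\sigma)=\Sigma_1-y_1\sqrt{\Lambda''(1)}+O(1)$. So under $\PP_1$ the limit law of $\ell|Y|/\sigma$ has mass $\Phi(-y)$ at $\infty$ and the rest at $0$. Hence \eqref{eq:c} tends to $\beta_1$. \qed

\subsection{Proof of Theorem \ref{thm:main} for $N\ell<e^{\sqrt M}$}

By \eqref{eq:gaps} we are in case (a), with $y_2\to\infty$ and $\sigma^2\sim N\ell/2$. Now the traces need not be truncated. We use a rank counting argument of the kind found in \cite{BCMN} and \cite[Lemma 5]{TSKZZ}.

Keep $g$, $\gamma$ and $a_t$ as above. Put $T=1/\ell$ and $a_{-t}=\overline{a_t}$. Then $|a_t|\leq C(NT)^{-1/2}$ and $N\sum_{t\neq0}|a_t|^2\to2\gamma$. Fix $A\geq1$ and let
\[ X_A(x)=\sum_{0<|t|\leq AT}a_te(-tx)Z_t. \]
By \eqref{eq:orth} and (F4), $\E(X(x)-X_A(x))^2\leq C/A$. We compute $\E\prod_{j\leq k}X_A(x_j)$ by expanding it into a sum over $\mathbf t=(t_1,\ldots,t_k)$.

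For $I\subset\{1,\ldots,k\}$ put $t(I)=\sum_{j\in I}t_j$. Let $\mathcal F$ be the family of sets $I$ with $|t(I)|<M$. Let $r$ be the dimension of the span of their indicator vectors, and choose $r$ coordinates that determine a vector of this span. For $x\in\T^m$,
\[ \prod_jS(t_jx)=\sum_{\chi\colon\{1,\ldots,k\}\to\{1,\ldots,m\}}e\Big(\sum_jt_jx_{\chi(j)}\Big). \]
Call $\chi$ \emph{admissible} if all its fibres belong to $\mathcal F$. By (F1), in computing $\E\prod_jZ_{t_j}$ we may keep only the admissible $\chi$ in each of the $M$ factors. An admissible $\chi$ is determined by its values at the chosen coordinates. So there are at most $m^r$ of them, and $|\E\prod_jZ_{t_j}|\leq N^r$.

There are $M^{O(1)}$ choices of $\mathcal F$ and of the values $t(I)$, $I\in\mathcal F$. Each choice leaves $O(T^{k-r})$ tuples, so it contributes at most
\begin{equation}\label{eq:small}
C(NT)^{-k/2}T^{k-r}N^r=C(N\ell)^{r-k/2}\leq Ce^{k\sqrt M}.
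\end{equation}
We may thus discard all choices for which the bound $N^r$ improves by a factor $e^{-cM}$. This happens unless, for some $m\geq2$, there are exactly $m^r$ admissible maps.

In the latter case every subset of the chosen coordinates is cut out by a member of $\mathcal F$. Let $I_1,\ldots,I_r\in\mathcal F$ cut out the singletons. Any sum of distinct indicators $\mathbf 1_{I_s}$ agrees on the chosen coordinates with the indicator of a member of $\mathcal F$, and hence equals it. So the $I_s$ are disjoint, and $\mathcal F$ consists of their unions. They cover $\{1,\ldots,k\}$, because an admissible map exists. Consequently
\[ \E\prod_{j=1}^kZ_{t_j}=\E\prod_{s=1}^rZ_{t(I_s)}. \]
If some $t(I_s)\neq0$, then (F4) bounds this by $N^{r-1/2}$, and we discard the choice. Only boundedly many choices remain. In these, all $t(I_s)$ vanish and the expectation equals $N^r$. Each $I_s$ has at least two elements, so $r\leq k/2$. By \eqref{eq:small} and $N\ell\to\infty$, only partitions into pairs survive.

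Conversely, consider the tuples that cancel in pairs according to a given pairing. All but $M^{O(1)}T^{k/2-1}$ of them have $r=k/2$, and so are of the surviving type. Therefore, up to an error $o(1)$ uniform in the $x_j$, the moments of $X_A$ are those of the centred Gaussian process with covariance
\[ N\sum_{0<|t|\leq AT}|a_t|^2e\big(t(x-x')\big). \]
In particular $X_A(0)$ is asymptotically Gaussian. The variance of $\|X_A\|^2$ is $2N^2\sum|a_t|^4+o(1)=o(1)$. Letting $A\to\infty$, we find that $X(0)$ converges in law to a centred Gaussian variable of variance $2\gamma$, and that $\|X\|^2\to2\gamma$ in probability. This gives \eqref{eq:D}, \eqref{eq:V} and \eqref{eq:process} with $\alpha=2$. \qed

\subsection{Proof of the Corollary}

The Erd\H os--Tur\'an inequality (see \cite{Va}), with cutoff $N$, states that $\Delta\leq C(1+\sum_{t\leq N}|Z_t|/t)$. With (F4) it gives $\E\Delta\leq CMe^{\Lambda(1)}$. For the lower bound, $\Delta\geq|D(0,\frac12)|$. By Theorem \ref{thm:main}(c), $e^{-\Lambda(1)}D(0,\frac12)$ converges to a nondegenerate Cauchy law. \qed

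\section{Concluding remarks}

The models entered the proofs only through (F1)--(F4). These facts also hold when all the coordinates of $\theta$ are independent and uniform. So the results for $n_i=2$ apply to the $2^M$ subset sums modulo $1$ of $M$ independent uniform numbers, counted in a uniformly placed arc. In particular the thresholds and the constants are the same with and without repulsion inside the factors.

We have not treated unbounded sequences $(n_i)$, for which the gain in our proof of Lemma \ref{lem:gain} is not uniform. Nor have we treated fermions with a fixed number of particles. There the trace is no longer a product, and its late-time distribution is different \cite{MMF}, so other thresholds may appear. Finally, the Corollary leaves a gap of a factor $M$. It would be interesting to find the exact order of $\Delta$ and its limit law.

\begin{thebibliography}{99}

\bibitem{BBM} G. Ben Arous, L. V. Bogachev, S. A. Molchanov, Limit theorems for sums of random exponentials, \emph{Probab. Theory Related Fields} 132 (2005), 579--612.

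\bibitem{Be} M. V. Berry, Semiclassical theory of spectral rigidity, \emph{Proc. Roy. Soc. London A} 400 (1985), 229--251.

\bibitem{BT} M. V. Berry, M. Tabor, Level clustering in the regular spectrum, \emph{Proc. Roy. Soc. London A} 356 (1977), 375--394.

\bibitem{BCMN} C. Borgs, J. Chayes, S. Mertens, C. Nair, Proof of the local REM conjecture for number partitioning. I: Constant energy scales, \emph{Random Structures Algorithms} 34 (2009), 217--240.

\bibitem{BK} A. Bovier, I. Kurkova, Local energy statistics in disordered systems: a proof of the local REM conjecture, \emph{Comm. Math. Phys.} 263 (2006), 513--533.

\bibitem{BKL} A. Bovier, I. Kurkova, M. L\"owe, Fluctuations of the free energy in the REM and the $p$-spin SK models, \emph{Ann. Probab.} 30 (2002), 605--651.

\bibitem{COH} L. Campos Venuti, J. Odavi\'c, A. Hamma, Integrability and chaos via fractal analysis of spectral form factors: Gaussian approximations and exact results, \emph{Phys. Rev. E} 113 (2026), 044128.

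\bibitem{DF} D. Dolgopyat, B. Fayad, Deviations of ergodic sums for toral translations II. Boxes, \emph{Publ. Math. IH\'ES} 132 (2020), 293--352.

\bibitem{E1} J. Edmonds, Minimum partition of a matroid into independent subsets, \emph{J. Res. Nat. Bur. Standards} 69B (1965), 67--72.

\bibitem{E2} J. Edmonds, Lehman's switching game and a theorem of Tutte and Nash-Williams, \emph{J. Res. Nat. Bur. Standards} 69B (1965), 73--77.

\bibitem{Ke} H. Kesten, Uniform distribution mod 1, \emph{Ann. of Math.} 71 (1960), 445--471.

\bibitem{LVG} Y. Liao, A. Vikram, V. Galitski, Many-body level statistics of single-particle quantum chaos, \emph{Phys. Rev. Lett.} 125 (2020), 250601.

\bibitem{MMF} O. Martin, S. N. Majumdar, L. Foini, Airy distribution of the quenched spectral form factor in non-interacting fermions, arXiv:2610.41393.

\bibitem{R} E. M. Rains, Images of eigenvalue distributions under power maps, \emph{Probab. Theory Related Fields} 125 (2003), 522--538.

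\bibitem{ST} G. Samorodnitsky, M. S. Taqqu, \emph{Stable Non-Gaussian Random Processes}, Chapman \& Hall, 1994.

\bibitem{St} C. Stone, A local limit theorem for nonlattice multi-dimensional distribution functions, \emph{Ann. Math. Statist.} 36 (1965), 546--551.

\bibitem{Tk} T. Tkocz, A note on the tensor product of two random unitary matrices, arXiv:1212.1795.

\bibitem{TSKZZ} T. Tkocz, M. Smaczy\'nski, M. Ku\'s, O. Zeitouni, K. \.Zyczkowski, Tensor products of random unitary matrices, \emph{Random Matrices Theory Appl.} 1 (2012), no. 4; arXiv:1203.3818.

\bibitem{Va} J. D. Vaaler, Some extremal functions in Fourier analysis, \emph{Bull. Amer. Math. Soc.} 12 (1985), 183--216.

\end{thebibliography}

\end{document}
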